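\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\allowdisplaybreaks

\title{Strong Gaussian approximation with arbitrary bounded predictable multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
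Partial sums with data-dependent matrix multipliers need not be close to any Gaussian process, unless the multipliers stabilize.
We show that the data can nevertheless be replaced by Gaussian noise while the multipliers are kept.
The coupling is causal, so that the approximating process is an It\^o integral.
For standardized martingale differences with bounded conditional moments of order $q\in(2,6]$, and any bounded predictable multipliers with $m\le n$ rows, the uniform error over $n$ partial sums is $\mathcal{O}_P(\sqrt m\,n^{1/q}\log^2 n)$.
The multipliers need not be consistent, regular in time, or of full rank.
The threshold $q=6$ is sharp: for skewed iid data, even if bounded, we give a multiplier with two rows for which no causal coupling has error $o_P(n^{1/6})$.
We also obtain an almost sure version for vector-valued martingales, and exponents arbitrarily close to $1/6$ for nonlinear, non-stationary time series with lagged multipliers, given enough moments and sufficiently fast decay of dependence.
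\end{abstract}

\section{Introduction}

The first $n$ partial sums of centered iid random vectors $X_t$ with $q>2$ moments can be coupled with a Brownian motion up to an error $o(n^{1/q})$ \citep{KMT,Einmahl}.
The same rate is now known for large classes of time series \citep{BLW,KW,LiWu}, and \cite{MS} allow the dimension to grow.
In sequential statistics, however, one often meets weighted sums
\[
M_k=\sum_{t=1}^k \hat g_t X_t,\qquad k=1,\dots,n,
\]
where the matrix $\hat g_t\in\R^{m\times d}$ is computed from earlier observations.
\cite{Mies} gives a Gaussian approximation of $M_k$ by comparing $\hat g_t$ with a deterministic sequence $g_t$ of controlled variation.
His bound contains the estimation error $\Lambda_n=(\sum_t\EE\|\hat g_t-g_t\|^2)^{1/2}$, together with a coupling error of order at least $n^{1/3}$.

Many multipliers have no deterministic counterpart.
Examples are the regressors of an adaptive design, or an estimated direction of change when there is no change.
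Then $\Lambda_n$ is of order $\sqrt n$, and $M_k$ is in general not approximately Gaussian.
For a scalar martingale one may still use a Brownian motion with a random clock, and Skorokhod embedding gives errors down to about $n^{1/4}$ \citep{Strassen}.
There is no such embedding for vector-valued martingales \citep{MonradPhilipp}.
Accordingly, the multivariate results of \cite{MorrowPhilipp} and \cite{Eberlein}, and the couplings of a single sum by \cite{CMU25,CMU26}, are informative when the quadratic variation stabilizes.

An approximating object which always makes sense is $\sum_{t\le k}\hat g_tY_t$, with the \emph{same} multipliers and with Gaussian vectors $Y_t$.
To be able to compute with it, we need $Y_t$ to be independent of the past, which includes $\hat g_t$.
Such couplings are called causal \citep{Lassalle}, and the dyadic constructions behind the results above do not have this property.
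Related couplings appear in the adapted Donsker theorem of \cite{BBPSZ}.
The closest earlier result for martingales with unrestricted random covariances that we know of is the strong approximation which \cite{Dolinsky} uses to discretize $G$-expectations at the normalized rate $n^{-1/8}$.

This article determines the best exponent of $n$ that causal couplings achieve for all bounded predictable multipliers.
\begin{itemize}
\item[(i)] For standardized martingale differences with bounded conditional moments of order $q\in(2,6]$, the error is $\mathcal{O}_P(\sqrt m\,n^{1/q}\log^2n)$, whatever the multipliers and the dimension $d$ (Theorem \ref{thm:mult}).
The underlying result applies to general martingales.
In particular, every martingale in $\R^m$ with bounded increments is almost surely within $\mathcal{O}(n^{1/6}\log^2n)$ of an It\^o integral with the same predictable covariation (Theorem \ref{thm:mart}).
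\item[(ii)] For nonlinear, non-stationary time series and multipliers with lag at least $n^\gamma$, the error is $\mathcal{O}_P(\sqrt m\,n^{1/6+\gamma})$, under moment and dependence conditions which depend on $\gamma$ (Theorem \ref{thm:ts}).
\item[(iii)] The exponent $1/6$ cannot be lowered, already for $m=2$, $d=1$, and bounded iid data with nonzero third moment (Theorem \ref{thm:lower}).
\end{itemize}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices and tensors, $\|\cdot\|_{\op}$ for the operator norm, and $\preceq$ for the semidefinite order.
For a random vector, $\|X\|_{\Le_q}=(\EE\|X\|^q)^{1/q}$, and for a function on $\R^m$, $\|f\|_1=\int|f|$.
The density of $\mathcal N(0,\Gamma)$ is $\phi_\Gamma$.
Unless stated otherwise, $C$ is a universal constant whose value may change.
Throughout, $n\ge3$.

\section{Sequential approximations for martingales}\label{sec:mart}

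Let $\epsilon_t$, $t\in\mathbb Z$, be random elements of a Polish space, for now with an arbitrary joint law.
Put $\beps_t=(\epsilon_t,\epsilon_{t-1},\dots)$, $\F_t=\sigma(\beps_t)$ and $\EE_t=\EE(\,\cdot\,|\F_t)$.
A sequence $g_t$ is predictable if $g_t$ is $\F_{t-1}$-measurable.

\begin{definition}
Random vectors $Y_1,Y_2,\dots$ on an extension of the probability space form a \emph{causal Gaussian sequence} if each $Y_t$ is standard Gaussian and independent of
\[
\G_{t-1}=\F_{t-1}\vee\sigma(Y_1,\dots,Y_{t-1}).
\]
\end{definition}

For predictable $g_t$, the conditional law of $g_tY_t$ given $\G_{t-1}$ is then $\mathcal N(0,g_tg_t^T)$.
After interpolating with independent Brownian bridges, $\sum_{t\le k}g_tY_t$ is the It\^o integral $\int_0^kg_{\lceil v\rceil}\,dW_v$.

Let $\xi_t\in\R^m$ be square integrable martingale differences for $(\F_t)$, and put $V_t=\EE_{t-1}\xi_t\xi_t^T$.
We do not require them to remain martingale differences for $(\G_t)$.
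For predictable $g_t\in\R^{m\times d}$, define
\[
\Delta_n=\max_{k\le n}\Big\|\sum_{t=1}^k(\xi_t-g_tY_t)\Big\|,
\qquad
R_k=\sum_{t=1}^k\Big(g_tg_t^T-\tfrac13\xi_t\xi_t^T-\tfrac23V_t\Big).
\]
All our upper bounds derive from the following inequality.

\begin{theorem}\label{thm:basic}
For every $w>0$ and $2\le q\le6$, there is a causal Gaussian sequence such that
\[
\PP\Big(\Delta_n>Cw\sqrt{m+\log n}\Big)
\le\PP\Big(\max_{k\le n}\|R_k\|_{\op}>w^2\Big)
+C\Big(\frac{\log n}{w}\Big)^q\sum_{t=1}^n\EE\|\xi_t\|^q+\frac Cn .
\]
\end{theorem}

\begin{remark}
The weights $\frac13$ and $\frac23$ cancel the conditional third moments.
The same combination of the two quadratic variations occurs in the scalar embedding of \cite{Mykland} and in the exponential inequality of \cite{Delyon}.
\end{remark}

We are interested in the case $g_tg_t^T=V_t$.
Then $R_k$ typically has order $\sqrt n$, and a direct application of Theorem \ref{thm:basic} stops at $n^{1/4}$.
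To go further, we apply it to the perturbed multipliers $(I-R_{t-1}/s^2)g_t$.
Up to logarithms, this feedback keeps $R_k$ of order $s$, and it changes the Gaussian sum by $\sqrt n/s$.
The two errors $\sqrt s$ and $\sqrt n/s$ balance at $n^{1/6}$.

The feedback acts only through $V_t$, which may be singular and may rotate in any predictable way.
We therefore need $V_t$ to control the fluctuations of $\xi_t\xi_t^T$ in every direction.
For some $b>0$ and all $t$, consider the conditions
\begin{align}
\EE\|\xi_t\|^q&\le b^q,\tag{B.1}\label{B1}\\
\EE_{t-1}\big[\|\xi_t\|^2\xi_t\xi_t^T\big]&\preceq b^2V_t.\tag{B.2}\label{B2}
\end{align}
Both hold if $\|\xi_t\|\le b$.

\begin{theorem}\label{thm:mart}
Let $2<q\le6$ and $m\le n$.
Assume \eqref{B1}, and if $q>4$ assume also \eqref{B2}.
For any predictable $g_t$ with $g_tg_t^T=V_t$, there is a causal Gaussian sequence such that
\begin{equation}\label{eq:mart}
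\PP\Big(\Delta_n>Cb\sqrt m\,n^{1/q}\log^2n\Big)\le C(\log n)^{-q/2}.
\end{equation}
For an infinite sequence $\xi_t$ with fixed $m$ and $b$, a single causal Gaussian sequence achieves $\Delta_n=\mathcal{O}(n^{1/q}\log^2n)$ almost surely.
\end{theorem}

\section{Strong approximation with predictable multipliers}

We first consider adapted data $X_t\in\R^d$ such that, for all $t$ and all unit vectors $v$,
\begin{equation}
\EE_{t-1}X_t=0,\qquad \EE_{t-1}X_tX_t^T=I,\qquad \EE_{t-1}|v^TX_t|^q\le\Theta^q.\tag{B.3}\label{B3}
\end{equation}
A time-varying or random volatility matrix can be included in the multiplier.
All objects may depend on $n$.

\begin{theorem}\label{thm:mult}
Let \eqref{B3} hold for some $2<q\le6$.
Let $\hat g_t\in\R^{m\times d}$ be predictable with $\|\hat g_t\|\le\Phi$, where $m\le n$.
Then there is a causal Gaussian sequence such that, with probability at least $1-C(\log n)^{-q/2}$,
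\[
\max_{k\le n}\Big\|\sum_{t=1}^k\hat g_t(X_t-Y_t)\Big\|\le C\,\Theta^2\Phi\sqrt m\,n^{1/q}\log^2n .
\]
\end{theorem}

\begin{remark}
The coupling depends on the rule which generates the multipliers.
If these are close to deterministic matrices $g_t$, then $\sum_t(\hat g_t-g_t)Y_t$ is a martingale with $\Le_2$ norm $\Lambda_n$.
In that case one recovers an approximation by independent Gaussian vectors with the additional error $\mathcal{O}_P(\Lambda_n)$, as in \cite{Mies}.
\end{remark}

Next, let the $\epsilon_t$ be iid, and let $X_t=G_t(\beps_t)\in\R^d$, $t=1,\dots,n$, be centered.
Following \cite{Wu}, let $\delta(h)$ be the maximum over $t$ of the $\Le_q$ distance between $X_t$ and its version in which $\epsilon_{t-h}$ is replaced by an independent copy.
As in \cite{Mies}, we assume
\begin{equation}
\delta(h)\le\Theta(h+1)^{-\beta}\quad\text{for } h\ge0,\qquad \hat g_t\text{ is }\F_{t-L}\text{-measurable}.\tag{B.4}\label{B4}
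\end{equation}
Some restriction such as the lag $L$ is needed, since otherwise $\hat g_tX_t$ may have a mean of order one.

Rough multipliers are sensitive to all autocovariances, so the long-run covariance does not suffice here.
Put $\mathcal P_j=\EE_j-\EE_{j-1}$.
Let $a_{t,j}\in\R^{d\times nd}$ be the $t$-th block row of the square root of the covariance matrix of $(\mathcal P_jX_1,\dots,\mathcal P_jX_n)$.
For iid standard Gaussian $Y_j\in\R^{nd}$, the Gaussian time series
\[
X_t^*=\sum_{j\le t}a_{t,j}Y_j
\]
has the same covariance function as $X_t$.

\begin{theorem}\label{thm:ts}
Fix $\gamma\in(0,\frac13)$, $q\ge2+3/\gamma$ and $\beta\ge2+1/\gamma$.
Suppose that \eqref{B4} holds with $L\ge n^\gamma$, that $\|\hat g_t\|_{\op}\le\Phi$, and that $m\le n$.
Then one can choose $Y_1,\dots,Y_n$ as a causal Gaussian sequence, and $(Y_j)_{j\le0}$ independent of all other variables, such that
\[
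\max_{k\le n}\Big\|\sum_{t=1}^k\hat g_t(X_t-X_t^*)\Big\|=\mathcal{O}_P\big(\Theta\Phi\sqrt m\,n^{1/6+\gamma}\big).
\]
\end{theorem}

Neither $G_t$ nor $\hat g_t$ is assumed to have any regularity in $t$.

\section{Optimality of the exponent}

For $q\le6$, the exponent $1/q$ in Theorem \ref{thm:mult} is optimal even without multipliers, because of the largest observation.
We now show that moments beyond the sixth do not improve the exponent.

Let $X_t=\epsilon_t$ be real and iid.
With the bandwidth $r=n^{2/3}$ and $y_0=p_0=0$, define
\[
y_t=(1-1/r)y_{t-1}+X_t,\qquad p_t=p_{t-1}+y_{t-1}X_t .
\]
Thus $p_t$ is a weighted sum of empirical autocovariances.
Let $f_t$ be the projection of $n^{-5/6}p_{t-1}$ onto $[-1,1]$, and put $\hat g_t=(1,f_t)^T$.

\begin{theorem}\label{thm:lower}
Suppose that $\EE X_t=0$, $\EE X_t^2=1$, $\EE X_t^4<\infty$ and $\kappa=\EE X_t^3\ne0$.
For any causal Gaussian sequences, which may depend on $n$, and any $w_n=o(n^{1/6})$,
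\[
\PP\Big(\max_{k\le n}\Big\|\sum_{t=1}^k\hat g_t(X_t-Y_t)\Big\|\le w_n\Big)\to0 .
\]
\end{theorem}

The proof shows that an error $o(n^{1/6})$ in the first coordinate forces an error of order $\kappa n^{1/6}$ in the second.
Taking $X_t$ bounded, we see that the exponent $1/6$ in \eqref{eq:mart} is optimal for martingales with bounded increments in every dimension $m\ge2$.
We make no optimality claim for $m=1$, for data with vanishing third moments, for couplings which are not causal, or for the factor $\sqrt m\log^2n$.

\section{Example: regression with an adaptive design}

Consider responses $\vartheta^Ta_t+X_t$, where the regressors $a_t\in\R^m$, $\|a_t\|\le1$, are chosen by any predictable rule, and the scalar errors satisfy \eqref{B3} with $q=6$.
Under the hypothesis $\vartheta=0$, the score process is $M_k=\sum_{t\le k}a_tX_t$.
Its conditional covariances have rank at most one, and with $J_k=\sum_{t\le k}a_ta_t^T$ the matrix $J_n/n$ need not converge.

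For a causal Gaussian sequence, put $M_k^*=\sum_{t\le k}a_tY_t$.
Then $\exp(v^TM_k^*-v^TJ_kv/2)$ is a martingale for each $v\in\R^m$.
Integrating over $v\sim\mathcal N(0,I/\rho)$ and using Ville's inequality, as in \cite{APS}, gives with probability at least $1-\alpha$
\[
\|(J_k+\rho I)^{-1/2}M_k^*\|\le c_k:=\sqrt{\log\det(I+J_k/\rho)+2\log(1/\alpha)}\qquad\text{for all }k .
\]
Our coupling leaves the regressors unchanged, so $M_k$ and $M_k^*$ share the random quantities $J_k$ and $c_k$.
For $m\le n$, Theorem \ref{thm:mult} therefore yields
\[
\PP\Big(\exists k\le n:\ \|(J_k+\rho I)^{-1/2}M_k\|>c_k+C\Theta^2\sqrt{m/\rho}\;n^{1/6}\log^2n\Big)\le\alpha+\frac{C}{\log^3n}.
\]
For fixed $\Theta$, the correction to the Gaussian boundary vanishes if $\rho\gg m\,n^{1/3}\log^4n$.
This holds uniformly over all designs.

\section*{Proofs}

\subsection*{Two lemmas}

A homogeneous polynomial of degree $j$ on $\R^m$ can be written as $Q(z)=\langle T,z^{\otimes j}\rangle$ with a unique symmetric tensor $T$.
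Put $\|Q\|=\|T\|$.
Since symmetrization is an orthogonal projection, $\|QQ'\|\le\|Q\|\|Q'\|$.
Let $Q(\partial)$ be the corresponding differential operator.
If $\Gamma\succeq aI$, then $Q(\partial)\phi_\Gamma/\phi_\Gamma$ belongs to the $j$-th Wiener chaos of $\phi_\Gamma$, and its $L^2(\phi_\Gamma)$ norm is at most $\sqrt{j!}\,a^{-j/2}\|Q\|$.
On this chaos, the $L^p$ norm is at most $(p-1)^{j/2}$ times the $L^2$ norm for $p\ge2$ \citep[Theorem 5.10]{Janson}.
Hence
\begin{equation}\label{eq:hermite}
\|Q(\partial)\phi_\Gamma\|_1\le\|Q(\partial)\phi_\Gamma/\phi_\Gamma\|_{L^p(\phi_\Gamma)}\le(jp/a)^{j/2}\|Q\| .
\end{equation}

The first lemma undoes a small random shift of a Gaussian density, up to order six, by a change of covariance and a correction of mean zero.

\begin{lemma}\label{lem:step}
Let $u\in\R^m$ be a centered random vector with $\|u\|\le\frac14$, and let $A=\frac13uu^T+\frac23\EE uu^T$.
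Define the polynomials $x(z)=-u^Tz$, $\mu_j(z)=\EE x(z)^j$ and
\[
h=h^{(3)}+h^{(4)},\qquad
h^{(3)}=\frac{x^3-\mu_3}{36}+\frac{\mu_2x}{18},\qquad
h^{(4)}=-\frac{x^4-\mu_4}{270}-\frac{\mu_3x}{108}.
\]
Then $\EE h=0$, and for every deterministic $\Gamma\succeq I/4$,
\[
\big\|\EE\big[(1+h(\partial))\phi_{\Gamma-A}(\cdot-u)\big]-\phi_\Gamma\big\|_1\le C\,\EE\|u\|^6 .
\]
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$, let $\psi(\lambda)=\EE[(1+h(\lambda\partial))\phi_{\Gamma-\lambda^2A}(\cdot-\lambda u)]$.
Put $y=x-x^2/6-\mu_2/3$.
By Fourier transformation, $\psi(\lambda)$ is the image of $\phi_\Gamma$ under the operator with symbol $\EE[(1+h)e^y](\lambda z)$.
The homogeneous parts of $e^y$ of degrees $1,\dots,5$ are
\[
x,\qquad\frac{x^2-\mu_2}3,\qquad-\frac{\mu_2x}3,\qquad
-\frac{x^4}{36}-\frac{\mu_2x^2}9+\frac{\mu_2^2}{18},\qquad
-\frac{x^5}{180}+\frac{\mu_2^2x}{18}.
\]
Thus the parts of $\EE[(1+h)e^y]$ of degrees $1$, $2$, $3$ vanish.
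Those of degrees $4$ and $5$ are
\begin{align*}
-\frac{\mu_4}{36}-\frac{\mu_2^2}{18}+\EE[xh^{(3)}]&=0,\\
-\frac{\mu_5}{180}+\frac13\EE[x^2h^{(3)}]+\EE[xh^{(4)}]
&=-\frac{\mu_5}{180}+\frac{\mu_5+\mu_2\mu_3}{108}-\frac{\mu_5}{270}-\frac{\mu_2\mu_3}{108}=0 .
\end{align*}
So the first five derivatives of $\psi$ vanish at $0$.
The sixth derivative is the expectation of a fixed finite sum, with bounded coefficients, of terms $Q(\partial)\phi_{\Gamma-\lambda^2A}(\cdot-\lambda u)$.
Here $Q$ is a monomial in $x,\mu_2,\mu_3,\mu_4$ whose degree $j$ in $z$ lies between $6$ and $16$.
By H\"older's inequality, $\EE\|Q\|\le\EE\|u\|^j\le\EE\|u\|^6$.
Since $\Gamma-\lambda^2A\succeq I/8$, the claim follows from \eqref{eq:hermite} with $p=2$ and Taylor's formula.
\end{proof}

The second lemma provides the feedback, and it holds for any filtration.
Its proof uses the Golden--Thompson inequality $\tr e^{S+H}\le\tr(e^Se^H)$ for symmetric matrices, in the manner of \cite{AW}.

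\begin{lemma}\label{lem:feedback}
Let $m\le n$ and $s\ge\max(8,2\log n)$.
Let $\Sigma_t\succeq0$ be predictable $m\times m$ matrices with $\tr\Sigma_t\le1$, and let $Z_t$ be symmetric martingale differences with $\EE_{t-1}Z_t^2\preceq\Sigma_t$.
There are predictable symmetric matrices $F_t$ with $\|F_t-I\|_{\op}\le2s^{-1}\log n$ such that $K_k=\sum_{t\le k}(F_t\Sigma_tF_t-\Sigma_t-Z_t)$ satisfies
\[
\PP\Big(\max_{k\le n}\|K_k\|_{\op}>2s\log n\Big)\le\PP\Big(\max_{t\le n}\|Z_t\|_{\op}>s/2\Big)+\frac Cn .
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first $t$ with $\|K_t\|_{\op}>2s\log n$.
Define recursively $F_t=I-K_{t-1}/s^2$ for $t\le\tau$, and $F_t=I$ afterwards.
Fix a sign, work on $\{t\le\tau\}$, and write
\[
S=\pm K_{t-1}/s,\qquad H=\pm(K_t-K_{t-1})/s .
\]
Then $\|S\|_{\op}\le s$, and $F_t=I\mp S/s$ commutes with $S$ and has operator norm at most $2$.
If $\|Z_t\|_{\op}\le s/2$, then $\|H\|_{\op}\le1$ and $e^H\preceq I+H+H^2$.
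As $I+H+H^2$ is always positive semidefinite,
\[
\EE_{t-1}\big[\tr e^{S+H}\,\one\{\|Z_t\|_{\op}\le s/2\}\big]\le\tr e^S+\tr\big(e^S\,\EE_{t-1}[H+H^2]\big).
\]
The linear term is
\[
\tr(e^S\EE_{t-1}H)=\pm s^{-1}\tr\big(\Sigma_te^S(F_t^2-I)\big)=s^{-2}\tr\big(\Sigma_te^S(-2S\pm S^2/s)\big).
\]
For the quadratic term,
\[
s^2\EE_{t-1}H^2=(F_t\Sigma_tF_t-\Sigma_t)^2+\EE_{t-1}Z_t^2\preceq8F_t\Sigma_tF_t+3\Sigma_t,
\]
so that $\tr(e^S\EE_{t-1}H^2)\le35s^{-2}\tr(\Sigma_te^S)$.
The sum of the two terms is thus at most $s^{-2}\tr(\Sigma_t\chi(S))$, where $\chi(a)=e^a(35-2a+|a|)$.
This function is bounded above on $\R$, so the sum is at most $C$.

By induction, the expectation of $\tr e^{\pm K_{n\wedge\tau}/s}$ on the event $\{\max_t\|Z_t\|_{\op}\le s/2\}$ is at most $m+Cn$.
If $\tau\le n$, one of the two traces exceeds $n^2$.
Markov's inequality completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:basic}}

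We prescribe the conditional law of the coupling error given the data, and then construct a process which has these conditional laws.
This idea goes back to the intertwining constructions of \cite{RP} and \cite{DF}.

By scaling, let $w=\frac12$.
Put $N=\lceil2\log n\rceil$ and $B=c/N$, where $c\le\frac18$ is a small universal constant, and let $\theta=B^{-q}\sum_t\EE\|\xi_t\|^q$.
Events of probability at most $C\theta+C/n$ may be discarded.

\medskip\noindent\underline{Truncation:}
Let
\[
\zeta_t=\EE_{t-1}[\xi_t\one\{\|\xi_t\|>B\}],\qquad u_t=\xi_t\one\{\|\xi_t\|\le B\}+\zeta_t .
\]
The $u_t$ are martingale differences with $\|u_t\|\le2B$ and $\sum_t\EE\|u_t\|^6\le CB^6\theta$.
Define
\[
A_t=\tfrac13u_tu_t^T+\tfrac23\EE_{t-1}u_tu_t^T,\qquad \bar R_k=\sum_{t\le k}(g_tg_t^T-A_t).
\]
Outside an event of probability $2\theta$, we have $\max_t\|\xi_t\|\le B$ and $\sum_t\EE_{t-1}[\|\xi_t\|^2\one\{\|\xi_t\|>B\}]\le B^2$.
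In that case $\sum_t\|\zeta_t\|\le B$, and consequently
\begin{equation}\label{eq:trunc}
\sum_t\|\xi_t-u_t\|\le B,\qquad\max_k\|\bar R_k-R_k\|_{\op}\le3B^2\le\tfrac14 .
\end{equation}

\medskip\noindent\underline{The conditional densities:}
For a polynomial $Q$ with homogeneous parts $Q_j$, define the submultiplicative norm $|Q|=\sum_j(4N)^j\|Q_j\|$.
By \eqref{eq:hermite},
\begin{equation}\label{eq:weighted}
\|Q(\partial)\phi_\Gamma\|_1\le\|Q(\partial)\phi_\Gamma/\phi_\Gamma\|_{L^N(\phi_\Gamma)}\le|Q|
\qquad\text{if }\deg Q\le4N,\ \Gamma\succeq I/4 .
\end{equation}
Let $h_t$ be the polynomial of Lemma \ref{lem:step} for $u_t$, with expectations taken conditionally on $\F_{t-1}$.
The $h_t$ are martingale differences.
Since $4N\|u_t\|\le1$, we have $|h_t|\le CN^3(\|u_t\|^3+\EE_{t-1}\|u_t\|^3)$.
Hence $\sum_t\EE|h_t|^2\le C\theta$, and we can fix $c$ such that $|h_t|\le10^{-2}$.

Let $\tau$ be the first $t$ for which
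\[
\|\bar R_t\|_{\op}>\tfrac12,\qquad\text{or}\qquad\Big|\sum_{i\le t}h_i\Big|>10^{-2},\qquad\text{or}\qquad\sum_{i\le t}|h_i|^2>10^{-4}.
\]
By \eqref{eq:trunc}, Doob's inequality for the two homogeneous parts of $\sum_ih_i$, and Markov's inequality,
\begin{equation}\label{eq:tau}
\PP(\tau\le n)\le\PP\big(\max_k\|R_k\|_{\op}>\tfrac14\big)+C\theta .
\end{equation}

Define polynomials $e_{j,t}$ of degree at most $4j$ by $\prod_{i\le t}(1+\lambda h_i)=\sum_j\lambda^je_{j,t}$, and put
\[
P_t=\sum_{j=0}^Ne_{j,t},\qquad\pi_t=P_t(\partial)\phi_{I+\bar R_t},\qquad t\le\tau .
\]
This is well defined, since $I+\bar R_t\succeq(\frac12-4B^2)I\succeq I/4$ for $t\le\tau$.
To bound $e_{j,t}$, we work in the complex Banach algebra of power series with finite norm $|\cdot|$.
The expansion $(1+Q)e^{-Q}=1-\sum_{i\ge2}(i-1)(-Q)^i/i!$ shows that $|(1+Q)e^{-Q}|\le1+|Q|^2$ for $|Q|\le1$.
For $t\le\tau$ and complex $\lambda$ of modulus $50$, it follows that
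\[
\Big|\prod_{i\le t}(1+\lambda h_i)\Big|\le\exp\Big(50\Big|\sum_{i\le t}h_i\Big|+50^2\sum_{i\le t}|h_i|^2\Big)\le e^{3/2}<5 .
\]
Cauchy's estimate gives $|e_{j,t}|\le5\cdot50^{-j}$, and so $|P_t-1|\le e^{-1}$.

The function $\pi_t$ has integral one.
Its negative part is small, because \eqref{eq:weighted} gives
\[
\|\pi_t^-\|_1\le\int\big|\pi_t/\phi_{I+\bar R_t}-1\big|^N\phi_{I+\bar R_t}\le e^{-N}.
\]
Thus the probability density $\tilde\pi_t=\pi_t^+/\|\pi_t^+\|_1$ satisfies $\|\tilde\pi_t-\pi_t\|_1\le2e^{-N}$.
For $t>\tau$, put $\tilde\pi_t=\phi_I$.
Each $\tilde\pi_t$ is determined by $\beps_t$, and $\tilde\pi_0=\phi_I$.

\medskip\noindent\underline{Compatibility of consecutive densities:}
Consider the $\F_{t-1}$-measurable probability densities
\[
\alpha_t=\tilde\pi_{t-1}*\mathcal N(0,g_tg_t^T),\qquad\alpha_t'=\EE_{t-1}[\tilde\pi_t(\cdot-u_t)].
\]
On the event $\{t\le\tau\}\in\F_{t-1}$, put $\Gamma=\frac34I+\bar R_{t-1}+g_tg_t^T\succeq I/4$.
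Then $I+\bar R_t=I/4+\Gamma-A_t$ and $P_t=P_{t-1}(1+h_t)-e_{N,t-1}h_t$.
Therefore
\begin{align*}
&\EE_{t-1}[\pi_t(\cdot-u_t)]-\pi_{t-1}*\mathcal N(0,g_tg_t^T)\\
&\quad=\big[P_{t-1}(\partial)\phi_{I/4}\big]*\big\{\EE_{t-1}[(1+h_t(\partial))\phi_{\Gamma-A_t}(\cdot-u_t)]-\phi_\Gamma\big\}\\
&\qquad-\big[e_{N,t-1}(\partial)\phi_{I/4}\big]*\EE_{t-1}[h_t(\partial)\phi_{\Gamma-A_t}(\cdot-u_t)].
\end{align*}
Lemma \ref{lem:step}, together with \eqref{eq:hermite} and \eqref{eq:weighted}, yields
\begin{equation}\label{eq:compat}
\|\alpha_t-\alpha_t'\|_1\le C\,\EE_{t-1}\|u_t\|^6+Ce^{-N}\qquad\text{on }\{t\le\tau\}.
\end{equation}

\medskip\noindent\underline{Construction of the coupling:}
We generate the data together with auxiliary vectors $U_t$, such that $\beps_t$ has its original law and $U_t$ has conditional density $\tilde\pi_t$ given $\beps_t$.
Start with $\beps_0$ and an independent $U_0\sim\mathcal N(0,I)$.

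At step $t$, draw a standard Gaussian $Y_t$ independently of everything generated so far.
Given $\beps_{t-1}$, the vector $W_t=U_{t-1}+g_tY_t$ has density $\alpha_t$.
Under the desired conditional law of $(\epsilon_t,U_t)$ given $\beps_{t-1}$, the vector $U_t+u_t$ has density $\alpha_t'$.
Using only $(\beps_{t-1},W_t)$ and new randomness, generate $W_t'$ by the maximal coupling of $\alpha_t$ and $\alpha_t'$.
Then draw $(\epsilon_t,U_t)$ from the desired law, conditioned on $\beps_{t-1}$ and on $U_t+u_t=W_t'$.
This completes the induction.

The $Y_t$ form a causal Gaussian sequence by construction.
Disintegrating the joint law, we may realize $(Y_t)_{t\le n}$ on an extension of the original space, as a function of $\beps_n$ and an independent uniform variable.

By \eqref{eq:compat}, the probability that $W_t\ne W_t'$ for some $t\le\tau\wedge n$ is at most $C\theta+C/n$.
If this does not happen and $\tau>n$, then
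\[
\sum_{t\le k}(g_tY_t-u_t)=U_k-U_0,\qquad k\le n .
\]
For $k<\tau$, we have $I+\bar R_k\preceq\frac32I$, and $\tilde\pi_k/\phi_{I+\bar R_k}$ has norm at most $2$ in $L^2(\phi_{I+\bar R_k})$.
The Cauchy--Schwarz inequality and Gaussian concentration give
\[
\PP\big(k<\tau,\ \|U_k\|>C\sqrt{m+\log n}\big)\le n^{-2}.
\]
Summing over $k=0,\dots,n$ and using \eqref{eq:trunc} and \eqref{eq:tau} proves the theorem. \qed

\subsection*{Proof of Theorem \ref{thm:mart}}

Let $b=1$, $w=4n^{1/q}\log^{3/2}n$ and $Z_t=\frac13(\xi_t\xi_t^T-V_t)$.
For this $w$, the last two terms in Theorem \ref{thm:basic} are at most $C(\log n)^{-q/2}$, and $w\sqrt{m+\log n}\le C\sqrt m\,n^{1/q}\log^2n$.

\medskip\noindent\underline{The case $q\le4$:}
Here $R_k=-\sum_{t\le k}Z_t$.
The Burkholder--Davis--Gundy inequality in Hilbert space, with exponent $q/2\in(1,2]$, gives $\EE\max_k\|R_k\|^{q/2}\le C\sum_t\EE\|Z_t\|^{q/2}\le Cn$.
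Markov's inequality and Theorem \ref{thm:basic} yield \eqref{eq:mart}.

\medskip\noindent\underline{The case $q>4$:}
Taking traces in \eqref{B2} gives $(\tr V_t)^2\le\EE_{t-1}\|\xi_t\|^4\le\tr V_t$, so $\tr V_t\le1$.
Also $\EE_{t-1}Z_t^2\preceq V_t$.
Apply Lemma \ref{lem:feedback} with $\Sigma_t=V_t$ and $s=8n^{2/q}\log n$.
We have $2s\log n\le w^2$ and
\[
\PP\big(\max_t\|Z_t\|_{\op}>s/2\big)\le\PP\big(\max_t\|\xi_t\|^2>s\big)\le(\log n)^{-q/2}.
\]
Now use Theorem \ref{thm:basic} with the multipliers $F_tg_t$, for which $R_k=K_k$.
This gives a causal Gaussian sequence for which \eqref{eq:mart} holds with $F_tg_t$ in place of $g_t$.
By causality, $\sum_{t\le k}(F_t-I)g_tY_t$ is a martingale for $(\G_k)$.
Its second moment is at most
\[
n(2s^{-1}\log n)^2\le n^{1-4/q}\le n^{2/q},
\]
because $q\le6$.
By Doob's inequality, its maximal norm exceeds $w$ with probability at most $\log^{-3}n$.
This proves \eqref{eq:mart}.

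\medskip\noindent\underline{The almost sure bound:}
Apply \eqref{eq:mart} on each block $2^j<t\le2^{j+1}$ with $2^j\ge\max(m,3)$, using independent uniform variables for different blocks.
For the finitely many earlier times, take Gaussian vectors independent of everything else.
The Gaussian vectors of a block are functions of its uniform variable and of the data up to its end.
Hence the concatenated sequence is causal.
Since $\sum_jj^{-q/2}<\infty$, the Borel--Cantelli lemma applies, and summing the errors of the blocks gives the claim. \qed

\subsection*{Proof of Theorem \ref{thm:mult}}

Put $\xi_t=\hat g_tX_t$, so that $V_t=\hat g_t\hat g_t^T$.
Minkowski's inequality, applied to the sum of the squared coordinates of $\xi_t$, gives $\EE_{t-1}\|\xi_t\|^q\le(\Theta\Phi)^q$.
If $q>4$, then by the Cauchy--Schwarz inequality
\[
\EE_{t-1}\big[\|\xi_t\|^2(v^T\xi_t)^2\big]\le\Theta^2\Phi^2\cdot\Theta^2\|\hat g_t^Tv\|^2=\Theta^4\Phi^2\,v^TV_tv .
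\]
As $\Theta\ge1$, Theorem \ref{thm:mart} applies with $b=\Theta^2\Phi$. \qed

\subsection*{Proof of Theorem \ref{thm:ts}}

Let $\Theta=\Phi=1$ and let $n$ be large.
In this proof, $C$ may depend on $\gamma$, $q$ and $\beta$.
Put $\ell=\lfloor n^\gamma/2\rfloor$ and $b=n^{\gamma/3}$, so that $\ell^{2-\beta}+b^{2-q}\le C/n$.
We use the standard bounds
\[
\|\mathcal P_{t-h}X_t\|_{\Le_q}\le\delta(h),\qquad
\|X_t-\EE(X_t|\epsilon_t,\dots,\epsilon_{t-h+1})\|_{\Le_2}\le\sum_{i\ge h}\delta(i),
\]
which follow from Jensen's inequality and martingale convergence, see \cite{Wu}.
In particular, $\|a_{t,t-h}\|\le\delta(h)$.

\medskip\noindent\underline{Reduction to a bounded martingale:}
For $j=1,\dots,n$, omitting terms with $j+i>n$, let
\[
\xi_j=\sum_{i=0}^{\ell-1}\hat g_{j+i}\mathcal P_jX_{j+i},\qquad
g_j=\sum_{i=0}^{\ell-1}\hat g_{j+i}a_{j+i,j}.
\]
All multipliers in these sums are $\F_{j-\ell}$-measurable.
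Thus the $\xi_j$ are martingale differences, with $\|\xi_j\|_{\Le_q}\le C$ and $\|g_j\|\le C$.

Expand $X_t=\sum_{j\le t}\mathcal P_jX_t$ in the difference $\sum_{t\le k}(\hat g_tX_t-\xi_t)$.
The norms of the terms with $t-j\ge\ell$ have total expectation at most $Cn\ell^{1-\beta}\le C$.
The remaining terms have $j\le0<t$ or $j\le k<t$.
For each $k$, the sum of their norms is bounded in $\Le_q$ by $2\sum_ii\delta(i)\le C$.
So the difference is $\mathcal{O}_P(n^{1/q})$ uniformly in $k$.
The same argument applies to $\sum_{t\le k}(\hat g_tX_t^*-g_tY_t)$, for any coupling.

Define $\xi_j'$ like $\xi_j$, but replace $\beps_{j-\ell}$ by an independent copy in the projections, and not in the multipliers.
Then
\[
\EE_{j-\ell}\xi_j'\xi_j'^T=g_jg_j^T,\qquad
\|\xi_j-\xi_j'\|_{\Le_2}\le C\sum_{i\ge0}\sum_{h\ge i+\ell}\delta(h)\le C/n .
\]
Let $\bar\xi_j$ be $\xi_j\one\{\|\xi_j\|\le b/2\}$ minus its conditional mean given $\F_{j-1}$.
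Then $\|\bar\xi_j\|\le b$, and both $\EE\|\xi_j-\bar\xi_j\|$ and $\EE\|\xi_j\xi_j^T-\bar\xi_j\bar\xi_j^T\|$ are at most $Cb^{2-q}$.
With $\Sigma_j=\EE_{j-\ell}\bar\xi_j\bar\xi_j^T$, we conclude that
\begin{equation}\label{eq:tscov}
\sum_{j\le n}\EE\|\xi_j-\bar\xi_j\|+\sum_{j\le n}\EE\|\Sigma_j-g_jg_j^T\|\le C .
\end{equation}

\medskip\noindent\underline{Feedback along residue classes:}
Let $A_j=\frac13\bar\xi_j\bar\xi_j^T+\frac23\EE_{j-1}\bar\xi_j\bar\xi_j^T$ and $Z_j=A_j-\Sigma_j$.
Since $A_j\succeq0$ and $\tr A_j\le b^2$,
\[
\EE_{j-\ell}Z_j=0,\qquad\EE_{j-\ell}Z_j^2\preceq b^2\Sigma_j,\qquad\|Z_j\|_{\op}\le b^2,\qquad\tr\Sigma_j\le b^2 .
\]
Apply Lemma \ref{lem:feedback} with $s=n^{1/3}$ to $\Sigma_j/b^2$ and $Z_j/b^2$, separately along each residue class modulo $\ell$, padded with zeros to length $n$.
The exceptional events have total probability at most $C\ell/n\to0$.
Together with \eqref{eq:tscov}, we obtain predictable $F_j$ with $\|F_j-I\|_{\op}\le2n^{-1/3}\log n$ and
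\[
\max_{k\le n}\Big\|\sum_{j\le k}(F_jg_jg_j^TF_j-A_j)\Big\|_{\op}=\mathcal{O}_P(\ell b^2n^{1/3}\log n).
\]
Now apply Theorem \ref{thm:basic} to $\bar\xi_j$ and $F_jg_j$, with moment order $6$ and $w=b\sqrt\ell\,n^{1/6}\log n$.
All three terms of its bound tend to zero.
Finally, Doob's inequality gives $\max_k\|\sum_{j\le k}(F_j-I)g_jY_j\|=\mathcal{O}_P(n^{1/6}\log n)$.
The total error is $\mathcal{O}_P(\sqrt m\,n^{1/6+5\gamma/6}\log^{3/2}n)$, which proves the theorem. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

We may assume $w=w_n\ge1$.
Fix $a\in(0,1)$ and put $T=\lfloor an\rfloor$.
Sums without limits run over $t=1,\dots,T$.
Let
\[
D_t=\sum_{i\le t}(Y_i-X_i),\qquad E=\Big\{\max_{t\le T}|D_t|\le w\Big\},
\]
and write $U\approx U'$ if $(U-U')\one_E=o_P(n)$.
The argument combines the identity
\begin{equation}\label{eq:id}
D_t+X_t=D_{t-1}+Y_t
\end{equation}
with summation by parts.

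\medskip\noindent\underline{Negligible terms:}
Define $z_0=0$ and $z_t=(1-1/r)z_{t-1}+X_t^2-1$.
Then $\EE y_t^2\le r$, $\EE z_t^2\le r\,\EE X_1^4$ and $\EE p_T^2\le an^{5/3}$.

Let $H_t$ be $\G_{t-1}$-measurable with $\max_t\EE H_t^2=o(n)$.
By causality, the sums $\sum H_tY_t$, $\sum H_t(Y_t^2-1)$ and $\sum H_tY_t^3$ have orthogonal terms, and so they are $o_P(n)$.
If $H_t$ is $\F_{t-1}$-measurable, the same holds for $\sum H_tX_t$ and $\sum H_t(X_t^2-1)$.
On $E$, we may replace $D_{t-1}$ by $D_{t-1}\one\{|D_{t-1}|\le w\}$.
Since $w^4=o(n)$ and $rw^2=o(n)$, the Gaussian sums are thus negligible also for the weights $D_{t-1}$, $D_{t-1}^2$ and $y_{t-1}D_{t-1}$.

\medskip\noindent\underline{The third power:}
Summation by parts gives
\[
\sum D_t(X_t^2-1)=D_Tz_T-\sum z_{t-1}(Y_t-X_t)+\frac1r\sum D_tz_{t-1}\approx0,
\]
where the last sum contributes $\mathcal{O}_P(wn/\sqrt r)$ on $E$.
Cubing \eqref{eq:id} and summing yields
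\begin{align*}
3\sum D_t^2X_t&=-\sum X_t^3-D_T^3-3D_T-3\sum D_t(X_t^2-1)\\
&\quad+\sum\big[3D_{t-1}^2Y_t+3D_{t-1}(Y_t^2-1)+Y_t^3\big].
\end{align*}
By the law of large numbers, $\sum D_t^2X_t\approx-\kappa T/3$.

\medskip\noindent\underline{The second power:}
As $w^2n/\sqrt r=o(n)$, it follows that
\[
\sum y_{t-1}(D_t^2-D_{t-1}^2)=y_TD_T^2-\sum D_t^2X_t+\frac1r\sum D_t^2y_{t-1}\approx\frac{\kappa T}3 .
\]
Squaring \eqref{eq:id} gives
\[
D_t^2-D_{t-1}^2+2D_tX_t=2D_{t-1}Y_t+(Y_t^2-1)-(X_t^2-1).
\]
We multiply by $y_{t-1}$ and sum.
The right-hand side is negligible, and hence $\sum D_ty_{t-1}X_t\approx-\kappa T/6$.

\medskip\noindent\underline{The first power:}
On $E$, we have $p_TD_T=\mathcal{O}_P(wn^{5/6})=o_P(n)$.
Therefore
\begin{equation}\label{eq:anomaly}
\sum p_{t-1}(Y_t-X_t)=p_TD_T-\sum D_ty_{t-1}X_t\approx\frac{\kappa T}6 .
\end{equation}
By Doob's inequality, $\max_{t\le T}|p_t|\le n^{5/6}$ with probability at least $1-a$.
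In that case $f_t=n^{-5/6}p_{t-1}$ for all $t\le T$.
If $E$ occurs as well, \eqref{eq:anomaly} gives
\[
\sum f_t(Y_t-X_t)=\big(a\kappa/6+o_P(1)\big)\,n^{1/6}.
\]
The event in the theorem implies both $E$ and that this sum is at most $w$ in absolute value.
The limit superior of its probability is therefore at most $a$.
Letting $a\downarrow0$ completes the proof. \qed

\end{document}
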